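# Minimax Optimal Consistency of Multiple Kernel Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple kernel clustering learns its kernel weights from a finite sample, and these weights should approach their population counterparts. For SimpleMKKM with $k$ clusters and $n$ samples, Liang et al. (2023) gave the rate $\widetilde{\mathcal O}(k/\sqrt n)$ under an eigenvalue gap assumption and asked whether $\widetilde{\mathcal O}(\sqrt{k/n})$ is possible. We determine the optimal rate under the same assumption. If the gap is $\Delta$, the rate is $1/\sqrt{kn\Delta}$, with the number of clusters in the denominator. We prove this bound in the $\ell_1$ norm for every $n$, up to logarithms, and in the $\ell_2$ norm with no extra logarithm, up to a term of order $1/n$. The second bound needs only one gap at one weight vector. A matching $\ell_\infty$ lower bound holds for every estimator and every number of base kernels. All constants are absolute. We also obtain improved bounds for the excess clustering risk and for weights learned from a subsample.

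## 1. Introduction

Multiple kernel clustering (MKC) partitions data using a learned combination of $m$ base kernels. SimpleMKKM (Liu, 2022) chooses the combination that minimizes the sum of the $k$ largest eigenvalues of the combined kernel matrix. Guarantees for the resulting clustering, and for its large-scale versions, rest on the distance between the learned weights $\hat\alpha_n$ and the population weights $\alpha^*$.

The main theorem of Liang et al. (2023) states that, if the leading eigenvalues are separated, then with probability $1-\delta$ the error $\|\hat\alpha_n-\alpha^*\|_\infty$ is of order at most $k\sqrt{\log(k/\delta)/n}$. The gap is absorbed into the constant. Their later article reports the order $\widetilde{\mathcal O}(1/\sqrt n)$ (Liang et al., 2024). To our knowledge, neither the joint dependence on $k$ and the gap nor a lower bound has been established.

Our contributions are as follows.

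1. Under the assumption of Liang et al. (2023) with gap $\Delta$, we prove $\|\hat\alpha_n-\alpha^*\|_1=\widetilde{\mathcal O}(1/\sqrt{kn\Delta})$ for all $n$ and $m$. In their convention of suppressing the gap, this gains a factor $k^{3/2}$ over the original rate, $k$ over the rate they asked for, and $\sqrt k$ over $1/\sqrt n$. The norm is also stronger.
2. Using only the $k$-th gap at $\alpha^*$, we prove an $\ell_2$ bound whose leading term is $\sqrt{\log(2/\delta)/(kn\Delta)}$.
3. We prove that no estimator improves on this term by more than a constant. This fixes the large-sample minimax rate jointly in $n,k,m,\Delta$ and $\delta$.

Section 2 sets up the problem and Section 3 reviews related work. Section 4 contains the main theorems. Sections 5 and 6 treat the excess risk and subsampling, and Section 7 concludes. The proofs are outlined in Appendix A and given in Appendix B.

## 2. Preliminaries

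### 2.1. Notations and General Assumptions

**Mathematical notations.** We write $a\lesssim b$ if $a\le Cb$ for an *absolute* constant $C$, and $\widetilde{\mathcal O}$ also hides logarithms. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$. Eigenvalues are listed in nonincreasing order and padded with zeros. The probability simplex in $\mathbb R^m$ is $\mathbb S$. For $\Delta\in(0,1]$ and $\delta\in(0,1)$ we put
$$\Lambda=\log\frac{2}{\Delta\delta}.$$

**General assumptions.** The sample $S_n=\{x_i\}_{i=1}^n$ is i.i.d. from a distribution $\rho$ on $\mathcal X$, and $\rho_n$ is its empirical distribution. Each base kernel is $K_p(x,y)=\langle\phi_p(x),\phi_p(y)\rangle$, where $\phi_p$ is a measurable map into the unit ball of a separable real Hilbert space $\mathcal H_p$. We may take $\mathcal H_p$ to be infinite-dimensional.

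### 2.2. Multiple Kernel Clustering

For $\gamma\in\mathbb S$, let $K_\gamma=\sum_p\gamma_p^2K_p$, with kernel matrix $\mathbf K_\gamma$ on $S_n$. Let $L_p$ be the integral operator of $K_p$ on $L^2(\rho)$, and let $L_\gamma=\sum_p\gamma_p^2L_p$. The empirical and population objectives of SimpleMKKM are the convex functions
$$f_n(\gamma)=\sum_{j\le k}\lambda_j\big(\tfrac1n\mathbf K_\gamma\big),\qquad f(\gamma)=\sum_{j\le k}\lambda_j(L_\gamma).$$
Let $\hat\alpha_n$ and $\alpha^*$ be minimizers of $f_n$ and $f$ over $\mathbb S$. We abbreviate the two spectra at $\alpha^*$ as
$$\lambda_j=\lambda_j(L_{\alpha^*}),\qquad \hat\lambda_j=\lambda_j\big(\tfrac1n\mathbf K_{\alpha^*}\big).$$

**Key problem.** How large is $\hat\alpha_n-\alpha^*$ in the worst case, and can another estimator do better?

## 3. Related Work

### 3.1. Consistency of Kernel Weights

The closest works are Liang et al. (2023; 2024). The 2023 proof compares the empirical and population gradient iterations step by step. We compare the minimizers directly, so initialization, step length and iteration count play no role. Liang et al. (2025) approximate the weights of a given sample using small core kernels. Lin et al. (2026) study eigenvector perturbation and exact recovery for multi-kernel spectral clustering. Wang et al. (2025) analyze a related min-max problem in multi-source PCA.

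### 3.2. Perturbation of Covariance Operators

Reiß and Wahl (2020) bound the excess risk of PCA for sub-Gaussian data through sums such as $\sum_{j\le k}\lambda_j/(\lambda_j-\lambda_{k+1})$. Our Lemma B.4 adapts their risk decomposition and their use of weighted covariance operators to bounded features and empirical gaps. Lemma B.2 is a version of the optimality conditions of Overton and Womersley (1993). Lemma B.5 uses the classical resolvent expansion (Kato, 1966), and the lower bound uses the two-point method (Tsybakov, 2009). The new ingredients are the inequality (7), the comparison of variance with curvature in (12), and the instance in Section B.4.

## 4. Main Results

We first restate the assumption of Liang et al. (2023), writing $\Delta$ for their $1/c$.

**Assumption 4.1.** For every $\gamma\in\mathbb S$ and $j\le k$, we have $\lambda_j(\frac1n\mathbf K_\gamma)-\lambda_{j+1}(\frac1n\mathbf K_\gamma)\ge\Delta$.

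**Remark.** This is a property of the sample, so we treat it as an event. At the uniform weights the trace of $\frac1n\mathbf K_\gamma$ is at most $1/m$. The assumption therefore forces
$$\Delta\le\frac{2}{mk(k+1)}.\tag{1}$$

**Theorem 4.2.** *For all $n,k,m$, the following holds with probability at least $1-\delta$. If $\nu$ is either of the sequences $\lambda,\hat\lambda$ and $\nu_k-\nu_{k+1}\ge\Delta$, then*
$$\|\hat\alpha_n-\alpha^*\|_1\lesssim\sqrt{\frac{\Lambda}{kn}\sum_{j\le k}\frac1{\nu_j-\nu_{k+1}}}.$$
*In particular, on the same event, Assumption 4.1 implies*
$$\|\hat\alpha_n-\alpha^*\|_1\lesssim\sqrt{\frac{\Lambda\log(ek)}{kn\Delta}}.$$

**Remark.** The second bound follows from the first because $\hat\lambda_j-\hat\lambda_{k+1}\ge(k+1-j)\Delta$. No minimum sample size is required, and the population spectrum may have ties when $\nu=\hat\lambda$.

**Theorem 4.3.** *For all $n,k,m$, the following holds with probability at least $1-\delta$. If $\lambda_k-\lambda_{k+1}\ge\Delta$ or $\hat\lambda_k-\hat\lambda_{k+1}\ge\Delta$, then*
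$$\|\hat\alpha_n-\alpha^*\|_2\lesssim\|\alpha^*\|_2\sqrt{\frac{\log(2/\delta)}{kn\Delta}}+\frac{\Lambda}{n\Delta^3}.$$

**Remark.** The hypothesis is much weaker than Assumption 4.1, since the leading $k$ eigenvalues may coincide and only the weight vector $\alpha^*$ is involved. The factor $\|\alpha^*\|_2$ is at most $1$, and it is of order $m^{-1/2}$ for balanced weights.

**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. Let $k,m\ge2$, $\Delta\le1/(1440mk^2)$, $\delta\le1/16$ and $n\ge Ck\log(k/\delta)/\Delta$. There exist $m$ base kernels and two distributions on a finite set such that:*

1. *Under both distributions, the first $k$ gaps of $L_\gamma$ are at least $\Delta$ for every $\gamma\in\mathbb S$.*
2. *For every estimator $\tilde\alpha$, under one of the two distributions,*
$$\Pr\left(\text{Assumption 4.1 holds and }\ \|\tilde\alpha-\alpha^*\|_\infty\ge c\sqrt{\frac{\log(2/\delta)}{kn\Delta}}\right)\ge\delta.$$

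**Remark.** By (1), this covers every admissible gap up to a constant factor. Throughout the stated range of $n$, SimpleMKKM is minimax optimal up to logarithms in every $\ell_q$ norm, $1\le q\le\infty$. If also $n\ge k\Lambda^2/\Delta^5$, the minimax rate in $\ell_2$ and $\ell_\infty$ is
$$\Theta\left(\sqrt{\frac{\log(2/\delta)}{kn\Delta}}\right).$$

Inequality (1) also shows that $\Delta$ cannot stay fixed as $k$ grows. For bounded $m$ and the largest admissible gap $\Delta\asymp k^{-2}$, the rate is $\sqrt{k/n}$. This is the rate asked for by Liang et al. (2023), now with no gap hidden in the constant. For gaps of smaller order, no estimator attains $\sqrt{k/n}$ with an absolute constant.

## 5. The Analysis of Excess Clustering Risk

Let $\phi_\gamma=(\gamma_1\phi_1,\dots,\gamma_m\phi_m)$ and $\mathcal W(\mathbf C,\gamma)=\mathbb E\min_{j\le k}\|\phi_\gamma(x)-\mathbf c_j\|^2$. Let $\hat{\mathbf C}$ minimize the empirical version of $\mathcal W(\cdot,\hat\alpha_n)$, with its centroids chosen in the convex hull of the embedded sample.

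**Theorem 5.1.** *Suppose that $\lambda_j-\lambda_{j+1}\ge\Delta$ for all $j\le k$, or that Assumption 4.1 holds with probability at least $1-1/n$. Then*
$$\mathbb E\,\mathcal W(\hat{\mathbf C},\hat\alpha_n)-\inf_{\mathbf C}\mathcal W(\mathbf C,\alpha^*)\le\widetilde{\mathcal O}\big(1/\sqrt{kn\Delta}\big).$$

**Remark.** The corresponding bound of Liang et al. (2023) is $\widetilde{\mathcal O}(k/\sqrt n)$ with the gap suppressed. For $\Delta\asymp k^{-2}$, Theorem 5.1 matches the single-kernel rate $\widetilde{\mathcal O}(\sqrt{k/n})$ (Liu et al., 2020; Liu, 2021).

## 6. Large-Scale Extension by Subsampling

The Nyström algorithm of Liang et al. (2023) learns weights $\hat\alpha_r$ from $r$ points drawn uniformly without replacement from $S_n$.

**Theorem 6.1.** *Fix $S_n$, and suppose that the $k$-th gap of $\frac1n\mathbf K_{\hat\alpha_n}$ is at least $\Delta$. With probability at least $1-\delta$,*
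$$\|\hat\alpha_r-\hat\alpha_n\|_2\lesssim\sqrt{\Big(\frac1r-\frac1n\Big)\frac{\log(2/\delta)}{k\Delta}}+\frac{\Lambda}{r\Delta^3}.$$
*If $S_n$ satisfies Assumption 4.1, then also $\|\hat\alpha_r-\hat\alpha_n\|_1\lesssim\sqrt{\Lambda\log(ek)/(kr\Delta)}$ with probability at least $1-\delta$.*

**Remark.** The earlier bound is $\widetilde{\mathcal O}(k\sqrt{1/r-1/n})$ in $\ell_\infty$. For $r\le n/2$, with the gap suppressed, the gain is again $k^{3/2}$.

## 7. Conclusions and Future Works

Under an eigenvalue gap $\Delta$, the weights of SimpleMKKM converge at the minimax rate $1/\sqrt{kn\Delta}$. Two questions remain. The first is whether the extra logarithms can be removed for $n$ between $k/\Delta$ and $k\Lambda^2/\Delta^5$. The second is the optimal rate for $n\ll k/\Delta$, where Theorem 4.2 holds but our lower bound does not apply.

## A. Overview of the Proofs

### A.1. Proof Technique of Theorem 4.2

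We bound $f_n(\gamma)$ from below by testing it on the leading population subspace, rescaled kernel by kernel. We bound $f_n(\alpha^*)$ from above by a PCA excess risk estimate. The rescaling is chosen so that the first-order errors in the two bounds cancel. It follows that $f_n(\gamma)>f_n(\alpha^*)$ outside a small $\ell_1$ ball.

### A.2. Proof Technique of Theorem 4.3

We linearize the optimality condition. A small gap amplifies the noise in the gradient, but it also increases the curvature in the same directions. The variance exceeds the curvature by a factor of at most $\lambda_k/\Delta$, and the curvature is at least $f(\alpha^*)\ge k\lambda_k$. The ratio of these two quantities is at most $1/(k\Delta)$.

### A.3. Proof Technique of Theorem 4.4

We couple two atoms of mass about $k\Delta$ just strongly enough to keep the gap open for all weights. Changing their masses by a relative amount $\eta$ moves $\alpha^*$ by order $\eta$. The sample cannot detect this change when $\eta\ll1/\sqrt{kn\Delta}$.

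## B. Detailed Proofs

Let $\mathcal H=\bigoplus_p\mathcal H_p$, let $\Pi_p$ be the projector onto $\mathcal H_p$, and put $D_v=\sum_pv_p\Pi_p$ for $v\in\mathbb R^m$. Let $\phi=(\phi_1,\dots,\phi_m)$ and $\Sigma=\mathbb E\,\phi\otimes\phi$, with empirical version $\Sigma_n$. Then $D_\gamma\Sigma D_\gamma$ and $D_\gamma\Sigma_nD_\gamma$ have the same nonzero eigenvalues as $L_\gamma$ and $\frac1n\mathbf K_\gamma$, respectively. Write
$$\alpha=\alpha^*,\quad f_*=f(\alpha),\quad z=D_\alpha\phi,\quad A=D_\alpha\Sigma D_\alpha,\quad B=D_\alpha\Sigma_nD_\alpha,\quad E=B-A.$$
We have $\|\Pi_pz\|\le\alpha_p$ and $\|z\|\le\|\alpha\|_2\le1$. In particular, $A$ and $B$ have trace at most $1$.

A *leading projector* of an operator is the projector onto the span of $k$ orthonormal eigenvectors belonging to its $k$ largest eigenvalues. If $A$ has a unique leading projector $P$, we write $[A]_k=AP$.

### B.1. Two Basic Lemmas

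**Lemma B.1** (Minsker, 2017; Tropp, 2015). *Let $X_1,\dots,X_n$ be i.i.d. centered self-adjoint operators with $\|X_i\|\le b$, $\|\mathbb EX_i^2\|\le\sigma^2$ and $\operatorname{tr}\mathbb EX_i^2\le d\sigma^2$, where $d\ge1$. With probability at least $1-\delta$,*
$$\Big\|\frac1n\sum_iX_i\Big\|\lesssim\sigma\sqrt{\frac{\log(2d/\delta)}n}+\frac{b\log(2d/\delta)}n.$$
*The same bound holds with $d=1$ for centered Hilbert-space vectors with $\|X_i\|\le b$ and $\mathbb E\|X_i\|^2\le\sigma^2$. Both statements also hold for sampling without replacement from a finite population.*

This form follows from Theorem 7.7.1 of Tropp (2015), applied to finite-dimensional compressions of $\pm X_i\oplus0$ with variance bound $n(\mathbb EX_i^2\oplus\sigma^2)$. Vectors are handled by self-adjoint dilation. That theorem is proved by bounding the expectation of a convex function of the sum, and sampling without replacement does not increase such expectations (Hoeffding, 1963, Theorem 4; Gross and Nesme, 2010).

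**Lemma B.2.** *Suppose $\lambda_k>0$. Then the minimizer $\alpha$ is unique, and $\alpha_p\ge f_*$ for all $p$, so that $m\le1/f_*$. There are finitely many leading projectors $P_l$ of $A$ and a probability vector $(\pi_l)$ such that*
$$\sum_l\pi_l\operatorname{tr}(\Pi_pAP_l)=f_*\alpha_p\quad\text{for all }p.\tag{2}$$
*If $\lambda_k>\lambda_{k+1}$, then $\operatorname{tr}(\Pi_p[A]_k)=f_*\alpha_p$ and $\alpha_p\operatorname{tr}(L_pZ)=f_*$, where $Z$ is the leading projector of $L_\alpha$.*

*Proof.* The operators $Z$ on $L^2(\rho)$ with $0\preceq Z\preceq I$ and $\operatorname{tr}Z\le k$ form a convex, weakly compact set of Hilbert–Schmidt operators. Its image $\mathcal T$ under $Z\mapsto(\operatorname{tr}L_pZ)_p$ is a compact convex subset of $[0,1]^m$. By Ky Fan's principle, $f(\gamma)=\max_{t\in\mathcal T}\sum_p\gamma_p^2t_p$.

The minimax theorem gives $t\in\mathcal T$, arising from some $Z$, with $\min_{\gamma\in\mathbb S}\sum_p\gamma_p^2t_p=f_*>0$. In particular, every $t_p$ is positive. Since $\sum_p\alpha_p^2t_p\le f(\alpha)=f_*$, the vector $\alpha$ is the unique minimizer of this quadratic. Hence $\alpha_p=f_*/t_p\ge f_*$ and $\operatorname{tr}(L_\alpha Z)=f_*$. Now
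$$0=f_*-\operatorname{tr}(L_\alpha Z)=\operatorname{tr}\big((L_\alpha-\lambda_k)_+(I-Z)\big)+\operatorname{tr}\big((L_\alpha-\lambda_k)_-Z\big)+\lambda_k(k-\operatorname{tr}Z),$$
and all three terms are nonnegative. So $Z$ has trace $k$, equals the identity on the eigenspaces above $\lambda_k$, and vanishes on those below. Diagonalizing $Z$ on the finite-dimensional eigenspace of $\lambda_k$ shows that it is a finite convex combination of leading projectors of $L_\alpha$.

For one such projector $\sum_{j\le k}h_j\otimes h_j$, the vectors $a_j=\lambda_j^{-1/2}\mathbb E[h_j(x)z(x)]$ are orthonormal. They satisfy $Aa_j=\lambda_ja_j$ and $\lambda_j\|\Pi_pa_j\|^2=\alpha_p^2\langle h_j,L_ph_j\rangle$. Summing over $j$ and averaging gives (2), because $\alpha_p^2t_p=f_*\alpha_p$. If $\lambda_k>\lambda_{k+1}$, the leading projectors are unique. ∎

### B.2. The Proof of Theorem 4.2

If $\lambda_k=0$, then $z$ lies almost surely in a subspace of dimension less than $k$. In that case $\hat\lambda_k=0$ and there is nothing to prove. So assume $\lambda_k>0$, take the deterministic $P_l,\pi_l$ of Lemma B.2, and put $z_i=z(x_i)$. Define
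$$c_p=\frac1n\sum_{i,l}\pi_l\langle\Pi_pz_i,P_lz_i\rangle,\qquad d_p=\frac1n\sum_{i,l}\pi_l\|\Pi_pP_lz_i\|^2.$$
By (2), both have mean $f_*\alpha_p$. Moreover, $\sum_pc_p=\sum_pd_p=\sum_l\pi_l\operatorname{tr}(BP_l)$.

**Lemma B.3.** *Let $\epsilon^2=C_0\Lambda/n$ for a large absolute constant $C_0$. With probability at least $1-\delta$,*
$$\pm E\preceq\frac{\epsilon}{\sqrt\tau}(A+\tau I)\quad\text{whenever }\max(\Delta,4\epsilon^2)\le\tau\le1,\tag{3}$$
*and, provided $f_*\ge\max(\Delta/2,\epsilon^2)$,*
$$|c_p-f_*\alpha_p|\le\epsilon\sqrt{f_*}\,\alpha_p\quad\text{for all }p.\tag{4}$$

*Proof.* Let $y=(A+\tau I)^{-1/2}z$ and $X=y\otimes y-\mathbb E\,y\otimes y$. Then $\|X\|\le1/\tau$ and $\mathbb EX^2\preceq\tau^{-1}A(A+\tau I)^{-1}$. So Lemma B.1 applies with $b=\sigma^2=d=1/\tau$. There are at most $2/\Delta$ grid points $\tau=2^j\Delta\le1$ with $j\ge0$. With probability at least $1-\delta/2$, all of them satisfy
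$$\pm E\preceq C\Big(\sqrt{\frac{\Lambda}{n\tau}}+\frac\Lambda{n\tau}\Big)(A+\tau I).$$
For a general $\tau$ in (3), use the grid point in $(\tau/2,\tau]$ and the condition $\tau\ge4\epsilon^2$.

The summand $\sum_l\pi_l\langle\Pi_pz,P_lz\rangle$ of $c_p$ is bounded by $\alpha_p$ in absolute value. Its second moment is at most $\alpha_p^2\sum_l\pi_l\mathbb E\|P_lz\|^2=\alpha_p^2f_*$. Lemma B.1 and a union bound over $m\le1/f_*\le2/\Delta$ indices give (4) with probability at least $1-\delta/2$. ∎

**Lemma B.4.** *Suppose that (3) holds, $4\epsilon^2\le1$, and $\nu\in\{\lambda,\hat\lambda\}$ satisfies $\nu_k-\nu_{k+1}\ge\Delta$. Then every leading projector $P$ of $A$ satisfies*
$$f_n(\alpha)-\operatorname{tr}(BP)\le468\,\epsilon^2\sum_{i\le k}\frac{\nu_i}{\nu_i-\nu_{k+1}}.$$

*Proof.* Write $P=\sum_{i\le k}a_i\otimes a_i$ with $Aa_i=\lambda_ia_i$. Let $\hat P=\sum_{i\le k}b_i\otimes b_i$ be a leading projector of $B$, with $Bb_i=\hat\lambda_ib_i$. Put
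$$g_i=\hat\lambda_i-\hat\lambda_{k+1},\quad S=\hat\lambda_{k+1}I-B,\quad u_i=(I-P)b_i,\quad y_i=(I-\hat P)a_i.$$
As in Reiß and Wahl (2020, Lemma 2.6 of the arXiv version),
$$f_n(\alpha)-\operatorname{tr}(BP)=\operatorname{tr}\big(S(P-\hat P)\big)=\sum_{i\le k}T_i,\qquad T_i=g_i\|u_i\|^2+\langle y_i,Sy_i\rangle.$$

Fix $i$, and let $\tau=\max(\nu_i,4\epsilon^2)$ and $\theta=\epsilon/\sqrt\tau\le1/2$. By (3) and the min-max principle,
$$|\hat\lambda_j-\lambda_j|\le\theta(\lambda_j+\tau)\quad\text{for all }j.\tag{5}$$
For either choice of $\nu$, this gives $\lambda_i\le3\tau$ and $\hat\lambda_i\le2\tau$. If $\nu_i<4\epsilon^2$, then $T_i\le\hat\lambda_i\le8\epsilon^2$, which suffices.

Otherwise $\tau=\nu_i$, and we put $e_i=6\theta\tau=6\epsilon\sqrt{\nu_i}$. By (3), $A+\tau I\preceq2(B+\tau I)$. Hence a unit vector $v$ orthogonal to $a_1,\dots,a_{i-1}$, or to $b_1,\dots,b_{i-1}$, satisfies $\langle v,(A+\tau I)v\rangle\le6\tau$. For two such vectors, (3) gives $|\langle v,Ev'\rangle|\le e_i$. Together with (5), this yields
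$$\|(I-P)Eb_i\|\le e_i,\qquad\|(I-\hat P)Ea_i\|\le e_i,\qquad|\hat\lambda_j-\lambda_j|\le e_i\quad(j\ge i).$$

The identity $(\hat\lambda_i-A)u_i=(I-P)Eb_i$ gives $(\hat\lambda_i-\lambda_{k+1})\|u_i\|\le e_i$, so $g_i\|u_i\|\le2e_i$. The identity $(\lambda_i-B)y_i=-(I-\hat P)Ea_i$ gives $\|(g_i+S)y_i\|\le2e_i$. Since $(g_i+S)^2\succeq4g_iS$, we obtain $g_iT_i\le5e_i^2$. Since $\|u_i\|,\|y_i\|\le1$, we also obtain $T_i\le4e_i$. As $T_i\ge0$,
$$(\nu_i-\nu_{k+1})T_i\le(g_i+2e_i)T_i\le13e_i^2=468\,\epsilon^2\nu_i.\qquad∎$$

*Proof of Theorem 4.2.* Work on the event of Lemma B.3. Put
$$F=\sum_{j\le k}\nu_j,\qquad\frac1h=\frac1k\sum_{j\le k}\frac1{\nu_j-\nu_{k+1}},\qquad t=\frac{31\epsilon}{\sqrt h}.$$
Then $\Delta\le h\le F/k\le1$. We show that $\|\hat\alpha_n-\alpha\|_1\le9t$. This is trivial for $t>1$, so assume $t\le1$.

**Step 1: first-order errors.** Write $c_p=f_*\alpha_p(1+\xi_p)$ and $d_p=f_*(\alpha_p+\zeta_p)$. Since $\sum_pc_p=\sum_pd_p$, we may define $\bar\xi=\sum_p\alpha_p\xi_p=\sum_p\zeta_p$.

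Apply (3) with $\tau=F/k$, for which $\theta=\epsilon/\sqrt\tau\le t/31$. Summing the corresponding inequalities (5) over $j\le k$ gives $F\le f_*+\theta(f_*+F)$, so $F\le2f_*$. Thus $f_*\ge h/2$, inequality (4) applies, and $|\xi_p|\le\epsilon/\sqrt{f_*}\le t$. By (2) and (3),
$$f_*\|\zeta\|_1\le\sum_{p,l}\pi_l|\operatorname{tr}(P_l\Pi_pP_lE)|\le\theta\sum_l\pi_l\operatorname{tr}\big(P_l(A+\tau I)\big)=\theta(f_*+F)\le tf_*.$$

**Step 2: upper bound at $\alpha$.** Chebyshev's sum inequality gives $\sum_{j\le k}\nu_j/(\nu_j-\nu_{k+1})\le F/h\le2f_*/h$. Averaging Lemma B.4 over the $P_l$, we get
$$f_n(\alpha)\le f_*(1+\bar\xi+t^2).\tag{6}$$

**Step 3: lower bound at any $\gamma\in\mathbb S$.** For $s\in\mathbb R^m$, let $R_l$ be the projector onto the range of $D_sP_l$. It has rank at most $k$, so
$$f_n(\gamma)\ge\frac1n\sum_i\|R_lD_\gamma\phi(x_i)\|^2\ge\frac1n\sum_i\Big(2\langle D_\gamma\phi(x_i),D_sP_lz_i\rangle-\|D_sP_lz_i\|^2\Big).$$
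Averaging over $l$ gives
$$\frac{f_n(\gamma)}{f_*}\ge2\sum_p\gamma_ps_p(1+\xi_p)-\sum_ps_p^2(\alpha_p+\zeta_p).\tag{7}$$

Choose $s_p=1+y_p$, where $y_p=t\sigma_p-\xi_p$ and $\sigma_p=\operatorname{sign}(\gamma_p-\alpha_p)$. Then $|y_p|\le2t$, $|s_p^2-1|\le8t$, and $s_p(1+\xi_p)=1+t\sigma_p+y_p\xi_p$. Therefore
$$\begin{aligned}
2\sum_p\gamma_ps_p(1+\xi_p)&\ge2+2t\sum_p\sigma_p\gamma_p-4t^2,\\
\sum_ps_p^2\alpha_p&\le1+2t\sum_p\sigma_p\alpha_p-2\bar\xi+4t^2,\\
\sum_ps_p^2\zeta_p&\le\bar\xi+8t^2.
\end{aligned}$$
So $f_n(\gamma)\ge f_*(1+\bar\xi+2t\|\gamma-\alpha\|_1-16t^2)$. Subtracting (6) cancels $\bar\xi$:
$$f_n(\gamma)-f_n(\alpha)\ge f_*\big(2t\|\gamma-\alpha\|_1-17t^2\big).$$
At $\gamma=\hat\alpha_n$ the left side is nonpositive, which proves the claim. ∎

### B.3. The Proof of Theorem 4.3

We may assume $\Lambda/(n\Delta^3)\le c_0$ for a small absolute constant $c_0$, since otherwise the bound is trivial. Lemma B.1 then gives $\|E\|\le\Delta/4$ with probability at least $1-\delta$. If $\lambda_k-\lambda_{k+1}<\Delta/2$, the hypothesis of the theorem fails on that event. After halving $\Delta$, we may therefore assume $\lambda_k-\lambda_{k+1}\ge\Delta$. Then
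$$1\le\omega:=\frac{\lambda_k}{\Delta}\le\frac{f_*}{k\Delta},\qquad\frac{\lambda_i}{\lambda_i-\lambda_j}\le\omega\quad(i\le k<j).\tag{8}$$

Matrix entries below refer to an orthonormal eigenbasis of $A$. The indices $j>k$ cover all basis vectors other than the leading $k$, including those in the null space. For a self-adjoint Hilbert–Schmidt operator $\Gamma$, define the self-adjoint operator $\mathcal D(\Gamma)$ by
$$\mathcal D(\Gamma)_{ij}=\begin{cases}\Gamma_{ij},&i,j\le k,\\ \frac{\lambda_i}{\lambda_i-\lambda_j}\Gamma_{ij},&i\le k<j,\\ 0,&i,j>k.\end{cases}$$

**Lemma B.5.** *We have $\|\mathcal D(\Gamma)\|_{\rm tr}\le2f_*\|\Gamma\|_{\rm HS}/\Delta$. If $\|\Gamma\|_{\rm HS}\le\Delta/4$, then*
$$\big\|[A+\Gamma]_k-[A]_k-\mathcal D(\Gamma)\big\|_{\rm tr}\le21f_*\|\Gamma\|_{\rm HS}^2/\Delta^2.$$

*Proof.* The operator $\mathcal D(\Gamma)$ has rank at most $2k$ and Hilbert–Schmidt norm at most $\omega\|\Gamma\|_{\rm HS}$. The first claim follows from (8).

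Let $\Omega\subset\mathbb C$ be the union of the closed axis-parallel squares of side $\Delta$ centered at $\lambda_1,\dots,\lambda_k$. Its boundary encloses exactly the leading $k$ eigenvalues of $A$ and, by Weyl's inequality, those of $A+\Gamma$. On $\partial\Omega$, the resolvents $R_0=(\zeta-A)^{-1}$ and $R_1=(\zeta-A-\Gamma)^{-1}$ have norms at most $2/\Delta$ and $4/\Delta$. Also, $\oint|\zeta|\,|d\zeta|\le\sum_{i\le k}4\Delta(\lambda_i+\Delta)\le8\Delta f_*$.

Integrate the identity
$$R_1=R_0+R_0\Gamma R_0+R_0\Gamma R_0\Gamma R_1$$
against $\zeta\,d\zeta/(2\pi\mathrm i)$. By residues, the first three terms give $[A+\Gamma]_k$, $[A]_k$ and $\mathcal D(\Gamma)$. The last integral has trace norm at most $(2\pi)^{-1}\cdot8\Delta f_*\cdot16\Delta^{-3}\|\Gamma\|_{\rm HS}^2$. ∎

*Proof of Theorem 4.3.* Put $\beta=\sqrt{\Lambda/(n\Delta)}$, which is at most a small constant times $\Delta$. Let $w=\hat\alpha_n-\alpha$, $u_p=w_p/\alpha_p$ and $U=D_u$. Then $u$ lies in the subspace $T=\{v\in\mathbb R^m:\sum_p\alpha_pv_p=0\}$.

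**Step 1: localization.** Use Theorem 4.2, the vector form of Lemma B.1, and $m\le1/f_*\le1/\Delta$. With probability at least $1-\delta/2$,
$$\|w\|_1\lesssim\beta,\qquad\|E\|_{\rm HS}+\max_p\|\Pi_p(\Sigma_n-\Sigma)D_\alpha\|_{\rm HS}\lesssim\sqrt{\Lambda/n}=\beta\sqrt\Delta.$$
Let $\Gamma=D_{\hat\alpha_n}\Sigma_nD_{\hat\alpha_n}-A$. Then $\Gamma=E+UA+AU+\Gamma_2$, where
$$\Gamma_2=D_w(\Sigma_n-\Sigma)D_\alpha+D_\alpha(\Sigma_n-\Sigma)D_w+D_w\Sigma_nD_w.$$
On the event above, $\|\Gamma_2\|_{\rm HS}\lesssim\beta^2$. Moreover,
$$\|UA\|_{\rm HS}\le\|D_w\Sigma^{1/2}\|_{\rm HS}\|\Sigma^{1/2}D_\alpha\|\le\|w\|_2\sqrt{f_*}.$$
Since $\beta\le\Delta\le f_*\le1$, we get $\|\Gamma\|_{\rm HS}\lesssim\beta\sqrt{f_*}$. For small $c_0$, this gives $\|\Gamma\|_{\rm HS}\le\Delta/4$.

**Step 2: linearization.** The $k$-th gap of $A+\Gamma$ is positive, so Lemma B.2 applies to $\rho_n$ as well as to $\rho$. Put $\hat f=f_n(\hat\alpha_n)$. For $v\in T$ and $V=D_v$,
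$$\operatorname{tr}\big(V([A+\Gamma]_k-[A]_k)\big)=\sum_pv_p(\hat f\hat\alpha_{n,p}-f_*\alpha_p)=\hat f\sum_pv_pw_p.$$
Ky Fan's principle and (8) give $|\hat f-f_*|\le\sqrt k\|\Gamma\|_{\rm HS}\lesssim\beta f_*/\Delta$. Apply the second part of Lemma B.5 to $\Gamma$ and the first part to $\Gamma_2$. Since $f_*/\Delta\ge1$, we obtain
$$\big|Q(u,v)+\operatorname{tr}(V\mathcal D(E))\big|\lesssim\|v\|_\infty\,\beta^2f_*^2/\Delta^2,\tag{9}$$
where $Q(u,v)=\operatorname{tr}(V\mathcal D(UA+AU))-f_*\sum_p\alpha_pu_pv_p$.

To compute $Q$, use $(UA+AU)_{ij}=(\lambda_i+\lambda_j)U_{ij}$ and the identities
$$\frac{\lambda_i(\lambda_i+\lambda_j)}{\lambda_i-\lambda_j}=\lambda_i+\frac{2\lambda_i\lambda_j}{\lambda_i-\lambda_j},\qquad\sum_{i\le k}\sum_j\lambda_iU_{ij}V_{ij}=\operatorname{tr}(UV[A]_k)=f_*\sum_p\alpha_pu_pv_p.$$
They give
$$Q(u,v)=\sum_{i\le k}\sum_j\lambda_iU_{ij}V_{ij}+4\sum_{i\le k<j}\frac{\lambda_i\lambda_j}{\lambda_i-\lambda_j}U_{ij}V_{ij}.\tag{10}$$
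Thus $Q$ is a deterministic inner product on $T$. Since $\alpha_p\ge f_*$,
$$Q(v,v)\ge f_*\sum_p\alpha_pv_p^2\ge f_*^2\|v\|_\infty^2.\tag{11}$$

Define $u^0\in T$ by $Q(u^0,v)=-\operatorname{tr}(V\mathcal D(E))$ for all $v\in T$, and put $w^0_p=\alpha_pu^0_p$. For $v=u-u^0$, inequalities (9) and (11) give $Q(v,v)^{1/2}\lesssim\beta^2f_*/\Delta^2$. By (11) again,
$$\|w-w^0\|_2\le\sqrt{Q(v,v)/f_*}\lesssim\frac{\beta^2}{\Delta^2}=\frac{\Lambda}{n\Delta^3}.$$

**Step 3: variance against curvature.** For $v\in T$ we have $\operatorname{tr}(V\mathcal D(z\otimes z))=\langle z,Mz\rangle$, where
$$M_{ij}=V_{ij}\ \ (i,j\le k),\qquad M_{ij}=\frac{2\lambda_iV_{ij}}{\lambda_i-\lambda_j}\ \ (i\le k<j),\qquad M_{ij}=0\ \ (i>k).$$
Comparing term by term with (10) and using (8),
$$\mathbb E\langle z,Mz\rangle^2\le\|\alpha\|_2^2\,\mathbb E\|Mz\|^2=\|\alpha\|_2^2\sum_{i,j}\lambda_jM_{ij}^2\le\|\alpha\|_2^2\,\omega\,Q(v,v).\tag{12}$$
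Likewise, $\langle z,Mz\rangle^2\le\|M\|_{\rm HS}^2\le4\omega^2Q(v,v)/\lambda_k$.

Let $v^{(p)}\in T$ satisfy $Q(v,v^{(p)})=\alpha_pv_p$ for all $v\in T$. Taking $v=v^{(p)}$ and using (11) gives $Q(v^{(p)},v^{(p)})\le\alpha_p/f_*$. Put $Y_p(x)=\operatorname{tr}\big(D_{v^{(p)}}\mathcal D(z(x)\otimes z(x))\big)$. Then
$$w^0=-\frac1n\sum_i\big(Y(x_i)-\mathbb EY\big).\tag{13}$$
Summing the two preceding bounds over $p$ gives
$$\mathbb E\|Y\|_2^2\le\frac{\|\alpha\|_2^2\,\omega}{f_*}\le\frac{\|\alpha\|_2^2}{k\Delta},\qquad\|Y\|_2^2\le\frac{4\omega^2}{\lambda_kf_*}\le\frac4{\Delta^2}.$$
By Lemma B.1, with probability at least $1-\delta/2$,
$$\|w^0\|_2\lesssim\|\alpha\|_2\sqrt{\frac{\log(2/\delta)}{kn\Delta}}+\frac{\log(2/\delta)}{n\Delta}.$$
Together with Step 2, this proves the theorem. ∎

### B.4. The Proof of Theorem 4.4

**Step 1: the instance.** Let $\mathcal X=\{+,-,o,\star\}\cup\{1,\dots,k-1\}$. Put $b=480k\Delta$, $\kappa=1/(4k)$ and $c_j=2+j/k$. For $|\eta|\le1/(2k)$, define the following functions on $\mathcal X$.

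| | $+$ | $-$ | $o$ | $j$ | $\star$ |
|---|---|---|---|---|---|
| $\rho_\eta$ | $b(1+\eta)$ | $b(1-\eta)$ | $mb$ | $mbc_j$ | remaining mass |
| $\psi_1$ | $3/4$ | $1/4$ | $0$ | $1/m$ | $0$ |
| $\psi_2$ | $1/4$ | $3/4$ | $0$ | $1/m$ | $0$ |
| $\psi_p$, $p\ge3$ | $0$ | $0$ | $1/4$ | $1$ | $0$ |
| $q$ | $1$ | $1$ | $m^{-1/2}$ | $0$ | $0$ |

The mass outside $\star$ is at most $3kmb\le1$, so $\rho_\eta$ is a distribution. The base kernels are
$$K_p(x,y)=\psi_p(x)\mathbf 1\{x=y\}+\kappa\,q(x)q(y)\mathbf 1\{p\le2\}.$$
They are positive semidefinite, bounded by $1$, and independent of $\eta$.

For $\gamma\in\mathbb S$, put $s=\gamma_1^2+\gamma_2^2$, $d=\gamma_1^2-\gamma_2^2$, $s'=m\sum_{p\ge3}\gamma_p^2$ and $\sigma=s+s'$. Cauchy–Schwarz gives $1\le\sigma(2+(m-2)/m)$, so $\sigma\ge1/3$.

In the basis of normalized indicators, $L_\gamma/b$ is block diagonal. It has the entry $0$ at $\star$, the entries $c_j\sigma$ at the points $j$, and the following block on $\{+,-,o\}$:
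$$N=\operatorname{diag}(a_+,a_-,a_o)+\kappa s\,\tilde q\tilde q^\top.$$
Here $a_\pm=(1\pm\eta)(s/2\pm d/4)$, $a_o=s'/4$ and $\tilde q=(\sqrt{1+\eta},\sqrt{1-\eta},1)^\top$.

**Step 2: the gaps.** With the term $a_o$ removed, $N$ has norm at most $2s$. Hence $\|N\|\le2\sigma$ and $\lambda_1(N)-\lambda_2(N)\ge s'/4-2s$.

Rank-one interlacing gives $\lambda_2(N)\le\max_ia_i$, while $\lambda_1(N)\ge\max_iN_{ii}\ge\max_ia_i+3\kappa s/4$. So we also have $\lambda_1(N)-\lambda_2(N)\ge3s/(16k)$. Use this bound if $s\ge\sigma/15$ and the previous one otherwise. In both cases $\lambda_1(N)-\lambda_2(N)\ge\sigma/(80k)$.

The leading $k+1$ eigenvalues of $L_\gamma/b$ are therefore
$$c_{k-1}\sigma,\ \dots,\ c_1\sigma,\ \lambda_1(N),\ \lambda_2(N).$$
They are at most $3\sigma$, and consecutive ones differ by at least $\sigma/(80k)$. Since $b\sigma/(80k)\ge2\Delta$, part 1 follows.

Now suppose $|\rho_n(x)/\rho_\eta(x)-1|\le1/(960k)$ for all $x\ne\star$. View $K_\gamma$ as a matrix indexed by $\mathcal X$. The population and empirical spectra are those of $K_\gamma^{1/2}\operatorname{diag}(\mu)K_\gamma^{1/2}$ with $\mu=\rho_\eta$ and $\mu=\rho_n$. By the min-max principle, each eigenvalue changes by at most $3b\sigma/(960k)$. The first $k$ empirical gaps are then at least $b\sigma/(160k)\ge\Delta$, for all $\gamma$ simultaneously.

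Each of the $k+2$ relevant atoms has mass at least $360k\Delta$. The multiplicative Chernoff bound thus shows that Assumption 4.1 holds with probability at least $1-\delta$ when $n\ge Ck\log(k/\delta)/\Delta$.

**Step 3: separation of the minimizers.** Let $\eta>0$, let $\alpha$ be the minimizer under $\rho_\eta$, and evaluate all quantities at $\gamma=\alpha$. By Lemma B.2, $\alpha_p$ is proportional to $1/t_p$, where $t_p=\operatorname{tr}(L_pZ)/b$. Here $Z$ projects onto the coordinates $1,\dots,k-1$ and the leading unit eigenvector $v$ of $N$.

Let $G=\sum_{j<k}c_j=5(k-1)/2$. Then
$$t_1,t_2\le G+2\le\min(2G,5k/2),\qquad t_p\ge mG\quad(p\ge3).$$
So $\alpha_p\le2\min(\alpha_1,\alpha_2)/m$ for $p\ge3$. It follows that $s'\le2s$ and $\alpha_1+\alpha_2\ge1/2$. We claim that
$$\chi:=\frac{\alpha_2-\alpha_1}{\alpha_1+\alpha_2}=\frac{t_1-t_2}{t_1+t_2}\ge\frac\eta{45}.$$

This is clear if $\chi\ge\eta/2$. Otherwise $d/s=-2\chi/(1+\chi^2)\ge-\eta$, and hence
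$$a_+\ge s/2\ge a_o,\qquad a_+-a_-=\eta s+d/2\ge\eta s/2.$$
The leading eigenvalue $\theta$ of $N$ lies in $(a_+,a_++3\kappa s]$, and $v_i$ is proportional to $\tilde q_i/(\theta-a_i)$. Thus $v_+$ is the largest coordinate, $v_+^2\ge1/3$, and
$$\frac{v_+}{v_-}\ge1+\frac{a_+-a_-}{3\kappa s}\ge1+\frac{2k\eta}3.$$
Since $(1+y)^{-2}\le1-y$ for $0\le y\le1/3$, we get $v_+^2-v_-^2\ge2k\eta/9$. Therefore
$$t_1-t_2=\tfrac12\big((1+\eta)v_+^2-(1-\eta)v_-^2\big)\ge k\eta/9.$$
As $t_1+t_2\le5k$, the claim follows, and so $\alpha_2-\alpha_1\ge\eta/90$.

Replacing $\eta$ by $-\eta$ exchanges the first two weights. The minimizers under $\rho_\eta$ and $\rho_{-\eta}$ are thus at least $\eta/90$ apart in $\ell_\infty$.

**Step 4: testing.** Since $\eta\le1/4$,
$$\mathrm{KL}(\rho_\eta\|\rho_{-\eta})=2b\eta\log\frac{1+\eta}{1-\eta}\le5b\eta^2.$$
Choose $\eta^2=\log(1/(8\delta))/(5nb)$. The condition on $n$ ensures $\eta\le1/(2k)$.

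By the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6), the two error probabilities of any test based on $n$ samples sum to at least $\frac12e^{-n\mathrm{KL}}\ge4\delta$. So under one of the two distributions, $\|\tilde\alpha-\alpha^*\|_\infty\ge\eta/180$ with probability at least $2\delta$. Intersecting with the event of Step 2 leaves probability at least $\delta$. Finally, $b=480k\Delta$ and $\log(1/(8\delta))\ge\frac15\log(2/\delta)$ for $\delta\le1/16$. ∎

### B.5. The Proof of Theorem 5.1

We use the following result for a fixed feature map into the unit ball (Liu et al., 2020, Corollary 1). If the empirical $k$-means risk of a set of centroids exceeds the minimum by at most $\zeta$ in expectation, then its expected excess risk is at most $\widetilde{\mathcal O}(\sqrt{k/n})+\zeta$.

Put $\varepsilon=\|\hat\alpha_n-\alpha\|_\infty$. For every $x$ and every $\mu$ in the convex hull of the $\phi(x_i)$,
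$$\Big|\|D_{\hat\alpha_n}(\phi(x)-\mu)\|^2-\|D_\alpha(\phi(x)-\mu)\|^2\Big|\le4\sum_p|\hat\alpha_{n,p}^2-\alpha_p^2|\le8\varepsilon.$$
Write $\hat{\mathbf c}_j=D_{\hat\alpha_n}\mu_j$ with $\mu_j$ in that hull. The centroids $D_\alpha\mu_j$ are then within $16\varepsilon$ of the minimal empirical risk for the fixed kernel $K_\alpha$. Their population risk is within $8\varepsilon$ of $\mathcal W(\hat{\mathbf C},\hat\alpha_n)$.

The excess risk is therefore at most $\widetilde{\mathcal O}(\sqrt{k/n})+24\,\mathbb E\varepsilon$. Theorem 4.2 with $\delta=1/(2n)$ gives $\mathbb E\varepsilon\le\widetilde{\mathcal O}(1/\sqrt{kn\Delta})$. Either hypothesis implies $k^2\Delta\le2$, so $\sqrt{k/n}\le\sqrt{2/(kn\Delta)}$. ∎

### B.6. The Proof of Theorem 6.1

Regard $\rho_n$ as the population and the $r$ selected points as the sample. The only concentration tool in Sections B.2 and B.3 is Lemma B.1, which holds without replacement. Hence both proofs apply with $\alpha=\hat\alpha_n$ and sample size $r$. This gives the $\ell_1$ bound. It also gives the $\ell_2$ bound for $r\le n/2$, since then $1/r\le2(1/r-1/n)$. The case $r=n$ is trivial.

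For $n/2<r<n$, only the estimate of (13) changes. The mean of $Y-\mathbb EY$ over the selected points equals $-(n-r)/r$ times its mean over the other $n-r$ points, which also form a uniformly random subset. Lemma B.1 gives
$$\|w^0\|_2\lesssim\sqrt{\frac{n-r}{r^2}\cdot\frac{\log(2/\delta)}{k\Delta}}+\frac{\log(2/\delta)}{r\Delta}.$$
The result follows from $(n-r)/r^2\le2(1/r-1/n)$. ∎
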